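# Consistency of Autoregression Depth by Induction on the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** Paindaveine and Van Bever proved that sample autoregression depth converges almost surely, uniformly in the parameter, for every stationary ergodic process. Their proof rests on the Adams–Nobel uniform ergodic theorem for Vapnik–Chervonenkis classes. We prove the same statement by a short induction that uses only Birkhoff's theorem and the compactness of the sphere. No moment, mixing or continuity assumption is added. We also give self-contained proofs of their two other consistency results: Fisher consistency for causal autoregressions whose innovations have a density with a unique median at zero, and strong consistency of the sample deepest parameter for stationary ergodic processes whose depth has a unique maximizer.

*AMS 2000 subject classifications:* Primary 62M10; secondary 62G20, 60F15

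*Keywords and phrases:* Autoregression, Ergodic theorem, Halfspaces, Statistical depth, Uniform consistency

## 1. Introduction

A depth function ranks candidate parameter values by how well they agree with a distribution. Tukey's halfspace depth [11] does so for location, the depth of Rousseeuw and Hubert [10] for regression, and Mizera's tangent depth [7] for general models. Paindaveine and Van Bever [8] carried the idea over to autoregression. Their main result states that, for any stationary ergodic process, the sample autoregression depth converges almost surely to its population version, uniformly over the parameter space.

The proof in [8] rewrites the depth in terms of halfspaces and then invokes the theorem of Adams and Nobel [1] on Vapnik–Chervonenkis (VC) classes. All of the difficulty lies in that theorem, whose proof combines measure isomorphisms, weak limits of measures and Lebesgue density points to produce shattered sets. Later proofs pass through finite bracketing [2, 12]. The short one by van Handel [12] uses weak compactness in $L^2$ to construct Boolean independent sets, whose existence is then ruled out by the VC property.

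For halfspaces themselves, uniform laws go back to Wolfowitz [13], Ranga Rao [9] and Elker, Pollard and Stute [6]. The last two papers obtain them within general theories of uniformity classes. Betken and Schnurr [3] apply [6] to halfspace depth under ergodic sampling, and give an elementary alternative in the plane. Explicit brackets for halfspaces can also be built from $\varepsilon$-nets and triangulations [4].

The present note proves the theorem of [8] without any of this machinery. Tilting a halfspace slightly affects only its boundary hyperplane and a thin wedge around it. The wedge has small probability once the hyperplane is removed from it. The hyperplane may have large probability, but on it we face the same problem in one dimension less. This observation gives a single inequality, (3.2) below, and a finite cover of the sphere completes the proof.

The reduction to halfspaces is taken from [8], and the finite cover is a form of the classical bracketing argument [5]. Treating mass on lower-dimensional flats separately is also an old idea, which we recall from [9, 13]. The uniform law in Lemma 3.1 is known, even for far more general classes [12]. Our contribution is the short proof, which needs neither VC theory, nor weak convergence, nor a preliminary decomposition of the distribution.

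The note is organized as follows. Section 2 recalls the depth and derives its Fisher consistency from one identity. Section 3 proves the main theorem, then the consistency of the deepest parameter when the population maximizer is unique. Section 4 contains some comments. The three theorems are numbered as in [8], and Theorem 3.1 does not depend on the other two.

## 2. Autoregression depth

Let $\{Z_t : t\in\mathbb Z\}$ be a real-valued, strictly stationary process under a probability measure $P$, and fix $p\ge1$. Write
$$
X_t:=(Z_{t-1},\ldots,Z_{t-p})',\qquad \varepsilon_t(\phi):=Z_t-\phi'X_t .
$$
With $\mathcal S^{p-1}$ the unit sphere of $\mathbb R^p$, the autoregression depth [8] of $\phi\in\mathbb R^p$ is
$$
ARD_p(\phi,P):=\inf_{u\in\mathcal S^{p-1}}P[\varepsilon_t(\phi)\,u'X_t\ge0].
$$

In a causal autoregressive model, this depth identifies the true parameter. Causality means that $Z_t$ is a fixed measurable function of the innovations $\varepsilon_t,\varepsilon_{t-1},\ldots$ An autoregression of order $q<p$ is included by padding its parameter with zeros.

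**Theorem 2.1.** *Let $Z_t=\phi_0'X_t+\varepsilon_t$ be a causal autoregressive process with $\phi_0\in\mathbb R^p$. Assume that the innovations $\varepsilon_t$ are i.i.d., admit a density, and have a distribution function $F$ that equals $1/2$ only at zero. Then $ARD_p(\phi_0,P)=1/2$, and $ARD_p(\phi,P)<1/2$ for every $\phi\ne\phi_0$.*

*Proof.* As in [8], we first observe that $u'X_t\neq0$ almost surely for each $u\ne0$. Indeed, if $u_r$ is the first nonzero entry of $u$, then $u'X_t$ is the sum of $u_r\varepsilon_{t-r}$ and a function of earlier innovations, so it has a density.

Put $\delta:=\phi-\phi_0$, so that $\varepsilon_t(\phi)=\varepsilon_t-\delta'X_t$. Since $\varepsilon_t$ is independent of $X_t$ and $F$ is continuous, conditioning on $X_t$ gives
$$
P[\varepsilon_t(\phi)\,u'X_t\ge0]=\tfrac12-\mathrm E\Big[\big(F(\delta'X_t)-\tfrac12\big)\,\mathrm{Sign}(u'X_t)\Big].
$$
If $\delta=0$, this equals $1/2$ for all $u$. If $\delta\ne0$, the choice $u=\delta/\|\delta\|$ gives $\frac12-\mathrm E|F(\delta'X_t)-\frac12|$, which is less than $1/2$ because $\delta'X_t\neq0$ almost surely. $\square$

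## 3. Sample autoregression depth

For observations $Z_1,\ldots,Z_n$ with $n>p$, the sample depth is
$$
ARD_p(\phi,P_n):=\inf_{u\in\mathcal S^{p-1}}\frac1{n-p}\sum_{t=p+1}^n\mathbb I[\varepsilon_t(\phi)\,u'X_t\ge0].
$$
Ergodicity has its usual meaning, which is equivalent to the Cesàro condition stated in [1, 8]. We use it only through Birkhoff's theorem: if $\{Z_t\}$ is stationary and ergodic and $g$ is a bounded Borel function, then the averages of $g(Z_t,\ldots,Z_{t-p})$ over $t=p+1,\ldots,n$ converge almost surely to their expectation.

Here is the main result.

**Theorem 3.1.** *If $\{Z_t:t\in\mathbb Z\}$ is stationary and ergodic, then, as $n\to\infty$,*
$$
\sup_{\phi\in\mathbb R^p}\big|ARD_p(\phi,P_n)-ARD_p(\phi,P)\big|\to0\quad\text{almost surely.}
$$

We begin with a lemma on the halfspaces $H_c:=\{v\in\mathbb R^k:c'v\ge0\}$, where $c=0$ is allowed.

**Lemma 3.1.** *Let $\mu$ be a probability measure on $\mathbb R^k$, and let $\mu_n$ be random probability measures such that*
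$$
\mu_n(B)\to\mu(B)\ \text{ almost surely, for each fixed Borel set }B.\tag{3.1}
$$
*Put $\nu_n:=\mu_n-\mu$. Then, for every linear subspace $L$ of $\mathbb R^k$,*
$$
\Delta_n(L):=\sup_{c\in\mathbb R^k}|\nu_n(L\cap H_c)|\to0\quad\text{almost surely.}
$$

*Proof.* We use induction on $\dim L$. By projecting $c$ onto $L$, we see that $L\cap H_c$ is either $L$ or $L\cap H_b$ for some $b$ in the unit sphere $S$ of $L$. The set $L$ is covered by (3.1), which in particular settles the case $L=\{0\}$.

Let $\dim L\geq1$ and fix $\eta>0$. For $a\in S$ and $r>0$, consider the disjoint sets
$$
\begin{aligned}
L_a&:=\{v\in L: a'v=0\},\\
B_a&:=\{v\in L: 0<|a'v|\le r\|v\|\},\\
C_a&:=\{v\in L: a'v>r\|v\|\}.
\end{aligned}
$$
The wedge $B_a$ decreases to the empty set as $r\downarrow0$, so we may choose $r=r_a$ with $\mu(B_a)\le\eta$. If $\|b-a\|<r_a$, then $|b'v-a'v|\le r_a\|v\|$, so $b'v$ and $a'v$ have the same sign for $v\in L\setminus(L_a\cup B_a)$. Hence $L\cap H_b$ is the disjoint union of $L_a\cap H_b$, $C_a$ and $B_a\cap H_b$, which gives
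$$
\sup_{\|b-a\|<r_a}|\nu_n(L\cap H_b)|\le\Delta_n(L_a)+|\nu_n(C_a)|+\mu_n(B_a)+\mu(B_a).\tag{3.2}
$$
Since $\dim L_a<\dim L$, the induction hypothesis and (3.1) show that the right-hand side converges almost surely to $2\mu(B_a)\le2\eta$.

Finitely many of the nonrandom open balls $\{b:\|b-a\|<r_a\}$ cover the compact set $S$. Therefore $\limsup_n\Delta_n(L)\le2\eta$ almost surely. Taking $\eta=1,\frac12,\frac13,\ldots$ completes the induction. $\square$

The theorem follows at once.

*Proof of Theorem 3.1.* Let $V_t\in\mathbb R^k$, $k=p(p+1)$, collect the products $Z_{t-i}Z_{t-j}$ for $0\le i\le p$ and $1\le j\le p$. Let $\mu$ be the law of $V_t$ and $\mu_n$ the empirical measure of $V_{p+1},\ldots,V_n$. Birkhoff's theorem gives (3.1).

Expanding the product shows that $\varepsilon_t(\phi)\,u'X_t=c'V_t$ for a nonrandom vector $c=c(\phi,u)$. The sample and population depths of $\phi$ are thus $\inf_u\mu_n(H_{c(\phi,u)})$ and $\inf_u\mu(H_{c(\phi,u)})$. These infima differ by at most $\Delta_n(\mathbb R^k)$, which does not depend on $\phi$ and tends to zero almost surely by Lemma 3.1. $\square$

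We turn to the deepest parameter. The sample depth takes finitely many values, so it always has a maximizer.

**Theorem 3.2.** *Let $\{Z_t:t\in\mathbb Z\}$ be stationary and ergodic, and assume that $ARD_p(\cdot,P)$ has a unique maximizer $\phi_*$. If $\hat\phi_n$ is any maximizer of $ARD_p(\cdot,P_n)$, then $\hat\phi_n\to\phi_*$ almost surely.*

In [8], this is deduced from upper semicontinuity and general results on M-estimators. Because $\mathbb R^p$ is not compact, one must also exclude maximizing sequences that escape to infinity. It would suffice that the depth vanish at infinity (see [14] for regression depth), but this can fail here, since $ARD_p(\phi,P)\ge P[X_t=0]$ for all $\phi$. The next lemma supplies the step, again by lowering the dimension.

**Lemma 3.2.** *Let $\{Z_t\}$ be stationary, and assume that $D:=ARD_p(\cdot,P)$ has a unique maximizer $\phi_*$. If $D(\phi_j)\to m:=D(\phi_*)$, then $\phi_j\to\phi_*$.*

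*Proof.* Write $(Y,X):=(Z_t,X_t)$ and $E(\phi,u):=\{(Y-\phi'X)\,u'X\ge0\}$. For a linear subspace $L$ of $\mathbb R^p$, set
$$
D_L(\phi):=\inf_{u\ne0}P[X\in L,\ E(\phi,u)].
$$
Then $D_L\le D_{\mathbb R^p}=D$, and $D_L$ is invariant under translations by vectors of $L^\perp$. Each probability in the infimum is upper semicontinuous in $\phi$ by Fatou's lemma, hence so is $D_L$. Among the subspaces satisfying $\sup D_L=m$, choose one, $L$, of smallest dimension.

We claim that every sequence $\psi_j\in L$ with $D_L(\psi_j)\to m$ is bounded. If not, pass to a subsequence along which $\|\psi_j\|\to\infty$ and $\psi_j/\|\psi_j\|\to v\in L$. Let $M:=L\cap v^\perp$, and choose unit vectors $w_j$ such that
$$
P[X\in M,\ E(\psi_j,w_j)]\le D_M(\psi_j)+1/j .
$$
Put $u_j:=v+w_j/(2j)\neq0$. On $\{X\in M\}$, the events $E(\psi_j,u_j)$ and $E(\psi_j,w_j)$ coincide. Consequently,
$$
D_L(\psi_j)\le D_M(\psi_j)+1/j+P[v'X\ne0,\ E(\psi_j,u_j)].
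$$
The last term tends to zero by dominated convergence, because
$$
(Y-\psi_j'X)\,u_j'X/\|\psi_j\|\to-(v'X)^2
$$
pointwise. Thus $\sup D_M=m$ with $\dim M<\dim L$. This contradiction proves the claim.

By translation invariance, $D_L$ has a maximizing sequence in $L$. By the claim and upper semicontinuity, this sequence has a limit point $\psi$ with $D_L(\psi)=m$. Then $D=m$ on all of $\psi+L^\perp$, so uniqueness of the maximizer forces $L=\mathbb R^p$. The claim now shows that $(\phi_j)$ is bounded. Each of its limit points maximizes $D$ by upper semicontinuity, and therefore equals $\phi_*$. $\square$

*Proof of Theorem 3.2.* Let $s_n$ denote the supremum in Theorem 3.1. With $D$ and $m$ as in Lemma 3.2,
$$
m\ge D(\hat\phi_n)\ge ARD_p(\hat\phi_n,P_n)-s_n\ge ARD_p(\phi_*,P_n)-s_n\ge m-2s_n .
$$
Apply Lemma 3.2 at each outcome of the almost sure event on which $s_n\to0$. $\square$

A causal autoregression is a fixed function of the shifts of an i.i.d. sequence, hence is ergodic. Under the assumptions of Theorem 2.1, we therefore obtain $\hat\phi_n\to\phi_0$ almost surely.

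## 4. Final comments

The proof of Theorem 3.1 uses the dependence structure of the process only through (3.1). It thus applies unchanged to any sampling scheme, stationary or not, in which the frequency of each fixed Borel set among the vectors $(Z_t,X_t')'$ converges almost surely to its probability under one nonrandom law, with the population depth computed from that law. The argument relies on the linear structure of halfspaces, so it does not reprove the Adams–Nobel theorem for general VC classes, and it gives no rate of convergence. The AR(1) Bahadur representations, which [8] quotes from earlier literature, are not revisited here.
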